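\documentclass{jpsj2}
\title{The Product Form of the Second Griffiths Inequality for Ising Spin Glasses on the Nishimori Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abst{
For ferromagnets, the second Griffiths inequality may be stated either as a monotonicity property or as a product inequality. The former is known to extend to spin glasses on the Nishimori line. We show that the latter, $[\langle S_BS_C\rangle]\ge[\langle S_B\rangle][\langle S_C\rangle]$, does not: it fails for the $\pm J$ model on finite subgraphs of the square lattice whenever the ferromagnetic bond concentration satisfies $0.95\le p<1$. It becomes true, however, if the left side is evaluated further along the Nishimori line, at inverse temperature $(1+\epsilon)\beta$ with any $0<\epsilon\le1$, and the right side is raised to the power $1/2+\pi/(2\arcsin\epsilon)$. This holds for every finite system with independent interactions in the class considered by Kitatani, which contains Gaussian and $\pm J$ bond randomness. Consequently, if two observables of such systems have long-range order, their product has long-range order at every lower temperature on the Nishimori line.
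}

\kword{spin glass, Griffiths inequality, Nishimori line, gauge theory, three-lines theorem, long-range order}
\begin{document}
\maketitle

\section{Introduction}

For a ferromagnetic Ising model, the second Griffiths inequality$^{1,2)}$ reads
\begin{equation}
\frac{d\langle S_C\rangle}{dJ_B}
=\beta\left(\langle S_BS_C\rangle-\langle S_B\rangle\langle S_C\rangle\right)\ge0,
\tag{1}
\end{equation}
where $S_B=\prod_{i\in B}S_i$. It makes two statements at once. One is that correlations increase with the interactions. The other, which we call the product form, is that order is transitive: if a spin is correlated with a second one, and the second with a third, then the first is correlated with the third.

The first statement extends to spin glasses on the Nishimori line.$^{3)}$ After an earlier result on the addition of bonds,$^{4)}$ it was proved by Morita, Nishimori and Contucci for Gaussian bond randomness,$^{5)}$ and by Kitatani for a class which also contains $\pm J$ bond randomness.$^{6)}$ In these proofs, however, the derivative is an average of the \emph{square} of the covariance in eq. (1). Monotonicity therefore no longer implies the product form,
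\begin{equation}
[\langle S_BS_C\rangle]\ge[\langle S_B\rangle][\langle S_C\rangle],
\tag{2}
\end{equation}
where $[\cdots]$ is the configurational average.

Later work has bounded correlations on the Nishimori line from above by percolation probabilities,$^{7,8)}$ and from below by explicit estimators of the spins.$^{9,10)}$ Concerning ineq. (2), we know only of elementary facts. It holds with equality for two-point functions which factorize at a cut vertex.$^{11)}$ Also, $S_BS_C\ge S_B+S_C-1$ gives a lower bound, which is empty unless the two correlations add up to more than one. In a related setting, Ebisu and Honda$^{12)}$ used the ferromagnetic inequality to show that the product of two learnable observables is learnable, in their study of the higher Nishimori structure of quantum codes.

It is thus natural to ask whether order is transitive on the ordinary Nishimori line. Our answer has two parts. First, ineq. (2) is false. Second, for all the systems with independent interactions treated in Ref. 6, and for $0<\epsilon\le1$,
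\begin{equation}
[\langle S_BS_C\rangle]_{(1+\epsilon)\beta}\ge
\left([\langle S_B\rangle]_\beta[\langle S_C\rangle]_\beta\right)^{\frac12+\frac{\pi}{2\arcsin\epsilon}},
\tag{3}
\end{equation}
where the subscripts specify points of the Nishimori line. The exponent does not depend on the lattice, its size, the temperature or the bond randomness. Since $\epsilon$ may be arbitrarily small, ineq. (3) yields exact relations between transition temperatures.

The proof continues analytically in the correlation between two copies of the bond randomness. The use of complex analysis to extrapolate in a noise parameter is known from population recovery.$^{13)}$ For nonnegative functions, a similar comparison of correlated and independent copies is provided by reverse hypercontractivity,$^{14)}$ but the functions which occur here change sign.

\section{The Model and the Gauge Transformation}

Let $V$ be a finite set of sites. A bond is a subset $A\subset V$ of any size, and we fix a finite family of bonds, in which repetitions are allowed. As in Refs. 5 and 6, each bond has its own inverse temperature $\beta_A\ge0$, so that
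\begin{equation}
Z=\sum_{\{S_i\}}\exp\Big(\sum_A\beta_AJ_AS_A\Big).
\tag{4}
\end{equation}
The interactions $J_A$ are independent, with distributions
\begin{equation}
P_A(dJ)=\frac{e^{\beta_AJ}\mu_A(dJ)}{\int e^{\beta_AJ'}\mu_A(dJ')}.
\tag{5}
\end{equation}
Here $\mu_A$ is a fixed probability measure invariant under $J\to-J$, and we consider only those $\beta_A$ for which the denominator is finite. Equation (5) is the integrated form of the two conditions in Ref. 6, with the Nishimori condition imposed. A centered Gaussian $\mu_A$ gives Gaussian bond randomness. Equal weights on $\pm J$ give the $\pm J$ model with ferromagnetic bond concentration $p$, where $\tanh(\beta_AJ)=2p-1$.

For a family $\beta=\{\beta_A\}$ and $B\subset V$, we write
\begin{equation}
G_\beta(B)=[\langle S_B\rangle]_\beta,\qquad
M_\beta(B)=[\,|\langle S_B\rangle|\,]_\beta .
\tag{6}
\end{equation}
Note that $S_BS_C=S_{B\triangle C}$, where $\triangle$ is the symmetric difference.

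It is convenient to fix the magnitudes $K_A=\beta_A|J_A|$ first. The signs $\tau_A$ of the interactions are then independent, with probabilities
\begin{equation}
\tfrac12(1+\tau_A\tanh K_A).
\tag{7}
\end{equation}
If $J_A=0$, we give it a fair random sign. We denote the average over eq. (7) by $E_K$, and the thermal average with weight $\exp(\sum_AK_A\tau_AS_A)$ by $\langle\cdots\rangle_{K,\tau}$. The quantities $G$ and $M$ are the averages over the magnitudes of
\[
g_K(B)=E_K\langle S_B\rangle_{K,\tau},\qquad
m_K(B)=E_K|\langle S_B\rangle_{K,\tau}| .
\]

We say that a real function $f(\tau)$ has \emph{charge} $B$ if
\begin{equation}
f(\{\tau_A\sigma_A\})=\sigma_Bf(\{\tau_A\})
\quad\mbox{for all }\sigma\in\{\pm1\}^V,
\tag{8}
\end{equation}
where $\sigma_A=\prod_{i\in A}\sigma_i$. For every $K$, both $\langle S_B\rangle_{K,\tau}$ and its sign have charge $B$, with the convention ${\rm sgn}\,0=0$.

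We shall use the following standard consequences of the gauge theory, which are derived in Appendix A. Put
\[
W(\tau)=2^{-|V|}\sum_{\{S_i\}}\prod_A(1+\tau_AS_A\tanh K_A),
\]
and let a bar denote the uniform average over $\tau$. If $f$ has charge $B$, then
\begin{equation}
E_Kf=\overline{W\langle S_B\rangle_{K,\tau}\,f}
=E_K\left(\langle S_B\rangle_{K,\tau}\,f\right).
\tag{9}
\end{equation}
In particular,
\begin{equation}
g_K(B)=E_K\langle S_B\rangle_{K,\tau}^2,\qquad
m_K(B)=E_K\,{\rm sgn}\langle S_B\rangle_{K,\tau}.
\tag{10}
\end{equation}
Let $\tau$ obey eq. (7), and let $\eta$ be an auxiliary random variable independent of $\tau$. If $h(\tau,\eta)$ has charge $B$ for each value of $\eta$, the joint average $E$ satisfies
\begin{equation}
|Eh|\le m_K(B)\max|h|,\qquad (Eh)^2\le g_K(B)\,Eh^2 .
\tag{11}
\end{equation}
If $K'_A\le K_A$ for all $A$, then
\begin{equation}
g_{K'}(B)\le g_K(B),\qquad m_{K'}(B)\le m_K(B).
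\tag{12}
\end{equation}
Finally, for distinct bonds $A_1,\dots,A_n$,
\begin{equation}
G_\beta(A_1\triangle\cdots\triangle A_n)\ge\prod_{i=1}^n[\tanh^2(\beta_{A_i}J_{A_i})].
\tag{13}
\end{equation}

\section{The product inequalities on the Nishimori line}

For $k\ge1$, let $\Gamma_k$ be the subgraph of the square lattice consisting of the boundary of the rectangle $[-k,k]\times[0,1]$ and the bond from $(0,0)$ to $(0,1)$. We give the labels $0,1,2,3$ to the sites $(0,0)$, $(-1,0)$, $(0,1)$, $(1,0)$, respectively.

\medskip\noindent
\textbf{Theorem 1.} \emph{Consider the $\pm J$ model on the Nishimori line, with the same $\beta$ and $J$ on all bonds and with $0.95\le p<1$. For all sufficiently large $k$, the system $\Gamma_k$ satisfies}
\begin{equation}
[\langle S_1S_3\rangle]<[\langle S_1S_0\rangle][\langle S_0S_3\rangle].
\tag{14}
\end{equation}
\emph{Moreover, there are $\epsilon>0$ and $\lambda>1$, depending on $p$, such that the infimum of}
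\[
G_{(1+\epsilon)\beta}(B\triangle C)\big/\left(G_\beta(B)G_\beta(C)\right)^{\lambda}
\]
\emph{over finite subgraphs of the square lattice and sets $B,C$ with nonzero denominator is zero.}

\medskip
Thus a constant prefactor cannot repair ineq. (2), even together with a sufficiently small cooling. Our main result is that cooling together with an exponent does.

\medskip\noindent
\textbf{Theorem 2.} \emph{Consider any finite system of \S2, and let $0<\epsilon\le1$. Suppose that three families of local inverse temperatures satisfy}
\begin{equation}
\beta_A\ge\max(\beta^{(1)}_A,\beta^{(2)}_A)+\epsilon\min(\beta^{(1)}_A,\beta^{(2)}_A)
\tag{15}
\end{equation}
\emph{for every bond $A$, and put}
\begin{equation}
\kappa=\frac{\pi}{2\arcsin\epsilon}.
\tag{16}
\end{equation}
\emph{Then, for all $B,C\subset V$,}
\begin{equation}
M_\beta(B\triangle C)\ge\left(M_{\beta^{(1)}}(B)\,M_{\beta^{(2)}}(C)\right)^{\kappa}
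\tag{17}
\end{equation}
\emph{and}
\begin{equation}
G_\beta(B\triangle C)\ge\left(G_{\beta^{(1)}}(B)\,G_{\beta^{(2)}}(C)\right)^{\kappa+1/2}.
\tag{18}
\end{equation}

Inequality (3) is the case $\beta^{(1)}=\beta^{(2)}$. In general, condition (15) requires cooling only on the bonds shared by the two systems on the right side. If no bond is shared, we may take $\epsilon=1$, and ineq. (17) has the exponent $\kappa=1$.

The proof of Theorem 2 proceeds as follows. From one sample of the colder system, we produce samples of both warmer systems by flipping interactions at random. The product of the two warmer thermal averages has charge $B\triangle C$, so that ineq. (11) bounds its mean. This mean would factorize if the two samples were independent. A small cooling does not suffice to make them independent, but it lets us vary their correlation over a short interval. The mean is a polynomial in this correlation and is bounded on the complex unit disc, so the three-lines theorem carries the bound from the interval to the independent case.

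\section{The proof of the first theorem}

\subsection{The reduction to three spins}

The graph $\Gamma_k$ consists of three bonds from the site $0$ to the sites $1,2,3$, and two chains of $2k$ bonds, which join $1$ to $2$ and $2$ to $3$. Put
\begin{equation}
u=\tanh^2(\beta J)=(2p-1)^2,\qquad v=u^{2k}.
\tag{19}
\end{equation}
By eq. (9), $[\langle S_B\rangle]=\overline{W\langle S_B\rangle^2}$. The quantity under the bar is gauge invariant, so we may take the three bonds at the site $0$ to be positive. We may also fix $S_0=1$.

The sum over the inner spins of the chains leaves the factors $1+xS_1S_2$ and $1+yS_2S_3$. The bar is now the uniform average over the four values $x=\pm\sqrt v$, $y=\pm\sqrt v$. Summing over $S_1,S_2,S_3$, we find
\begin{equation}
\begin{split}
W&=1+u(x+y+xy),\\
W\langle S_1S_3\rangle&=u+ux+uy+xy=W-(1-u)(1-xy),\\
W\langle S_1S_0\rangle&=\sqrt u\,(1+x+uy+xy)=\frac{W-(1-u)(1+uy)}{\sqrt u}.
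\end{split}
\tag{20}
\end{equation}

\subsection{The correlation functions on the Nishimori line}

Define
\begin{equation}
X=\overline{(1-xy)^2/W}-1,\qquad Y=\overline{(1+uy)^2/W}-1 .
\tag{21}
\end{equation}
Since $\overline W=\overline{1-xy}=\overline{1+uy}=1$, eq. (20) and the reflection symmetry give
\begin{equation}
[\langle S_1S_3\rangle]=u^2+(1-u)^2X,\qquad
[\langle S_1S_0\rangle]=[\langle S_0S_3\rangle]=u+\frac{(1-u)^2}{u}Y .
\tag{22}
\end{equation}
Hence
\begin{equation}
[\langle S_1S_3\rangle]-[\langle S_1S_0\rangle][\langle S_0S_3\rangle]
=(1-u)^2(X-2Y)-\frac{(1-u)^4}{u^2}Y^2 .
\tag{23}
\end{equation}
The calculation in Appendix B yields
\begin{equation}
X-2Y=\frac{v^2(1-u^2)(1+2u-4u^2+uv)}{(1-uv)\Delta},
\qquad \Delta=(1+uv)^2-4u^2v .
\tag{24}
\end{equation}
The denominator is positive, because $\Delta=(1-uv)^2+4uv(1-u)$. Therefore ineq. (14) holds whenever
\begin{equation}
1+2u-4u^2+u^{2k+1}<0 .
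\tag{25}
\end{equation}
For $0.95\le p<1$ we have $0.81\le u<1$, and so $1+2u-4u^2\le-0.0044$. Thus ineq. (25) holds for all large $k$. For example, at $p=0.99$ it holds for $k=3$, which is a system of fourteen spins.

\subsection{The amplification of the violation}

Fix such a $k$, and take $B=\{0,1\}$ and $C=\{0,3\}$. By continuity, the ratio in Theorem 1 is still smaller than one for some $\epsilon>0$ and $\lambda>1$. Now take $n$ disjoint copies of $\Gamma_k$, and replace $B$ and $C$ by the unions of their copies. All three correlation functions factorize, so the ratio is raised to the power $n$ and tends to zero. This proves Theorem 1.

\section{The proof of the second theorem}

In \S\S5.1--5.3, we fix three families of magnitudes which satisfy
\begin{equation}
K_A=\max(K^{(1)}_A,K^{(2)}_A)+\epsilon\min(K^{(1)}_A,K^{(2)}_A),
\tag{26}
\end{equation}
and we put $z_0=(1-\epsilon)/(1+\epsilon)$. For $i=1,2$, the function
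\[
\phi_A^{(i)}(\tau_A)=(\tau_A-\tanh K_A^{(i)})\cosh K_A^{(i)}
\]
has mean zero and variance one under $E_{K^{(i)}}$.

\subsection{The splitting of one bond}

Let $\tau_A$ be a sign with mean $\tanh K_A$. We show that there is a number $\rho_A\in[0,1]$ with the following property. For each $z\in[z_0,1]$, there is a pair of random signs $(\eta_A^{(1)},\eta_A^{(2)})$, independent of $\tau_A$, such that $\tau_A^{(i)}=\tau_A\eta_A^{(i)}$ satisfy
\begin{equation}
E\tau_A^{(i)}=\tanh K_A^{(i)},\qquad
E\left(\phi_A^{(1)}(\tau_A^{(1)})\,\phi_A^{(2)}(\tau_A^{(2)})\right)=z\rho_A .
\tag{27}
\end{equation}

We drop the index $A$, write $K_i=K_A^{(i)}$, and assume by symmetry that $K_1\ge K_2$. Then $K=K_1+\epsilon K_2$. If $K_2=0$, we take $\rho=0$, $\eta^{(1)}=1$, and a fair sign $\eta^{(2)}$.

If $K_2>0$, put $a_i=\tanh K_i/\tanh K$, so that $0<a_2\le a_1\le1$. Give the pair the probabilities
\begin{equation}
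\tfrac14\left(1+a_1\eta^{(1)}+a_2\eta^{(2)}+s\,\eta^{(1)}\eta^{(2)}\right).
\tag{28}
\end{equation}
They are nonnegative for $a_1+a_2-1\le s\le1-a_1+a_2$, and the first condition of eq. (27) holds for each such $s$. The left side of the second condition is
\[
s\cosh K_1\cosh K_2-\sinh K_1\sinh K_2 .
\]
We define $\rho$ as its value at the largest $s$:
\begin{equation}
\rho=\cosh(K_1-K_2)-\frac{\sinh(K_1-K_2)}{\tanh K}
=\frac{\sinh((1+\epsilon)K_2)}{\sinh K}\in(0,1].
\tag{29}
\end{equation}
Its value at the smallest $s$ is
\begin{equation}
\frac{\sinh(K_1+K_2)}{\tanh K}-\cosh(K_1+K_2)
=\frac{\sinh((1-\epsilon)K_2)}{\sinh K}\le z_0\rho ,
\tag{30}
\end{equation}
since $\sinh(z_0t)\le z_0\sinh t$ for $t\ge0$ by convexity. Every value in $[z_0\rho,\rho]$ is therefore attained, which proves eq. (27). Note that the interval $[z_0,1]$ does not depend on the strength of the bond.

\subsection{The continuation to independent samples}

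We apply the splitting to all bonds independently, with the same $z\in[z_0,1]$. Then $\tau^{(i)}=\{\tau_A^{(i)}\}$ has the distribution belonging to $E_{K^{(i)}}$.

Let $f_1$ and $f_2$ be real functions of the signs. The products $\prod_{A\in T}\phi_A^{(i)}$, where $T$ runs over the sets of bonds, form an orthonormal basis for $E_{K^{(i)}}$. Denote the coefficients of $f_i$ in this basis by $\hat f_i(T)$. By eq. (27) and the independence of different bonds,
\begin{equation}
E\left(f_1(\tau^{(1)})f_2(\tau^{(2)})\right)=F(z),\qquad
F(z)=\sum_T\hat f_1(T)\hat f_2(T)\,z^{|T|}\prod_{A\in T}\rho_A .
\tag{31}
\end{equation}
The polynomial $F$ is defined for all complex $z$. Its constant term is
\begin{equation}
F(0)=(E_{K^{(1)}}f_1)(E_{K^{(2)}}f_2).
\tag{32}
\end{equation}
The Schwarz inequality and $0\le\rho_A\le1$ give
\begin{equation}
R_0\equiv\max_{|z|\le1}|F(z)|\le\left((E_{K^{(1)}}f_1^2)(E_{K^{(2)}}f_2^2)\right)^{1/2}.
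\tag{33}
\end{equation}
Putting $R_1=\max_{z_0\le z\le1}|F(z)|$, we claim that
\begin{equation}
|F(0)|^{\kappa}\le R_0^{\kappa-1}R_1 .
\tag{34}
\end{equation}

We use Hadamard's three-lines theorem$^{15)}$ in the following form. Let $\Phi$ be bounded and continuous on the strip $0\le{\rm Re}\,\theta\le\pi/2$, and analytic in its interior. If $|\Phi|\le R_0$ on the left edge and $|\Phi|\le R_1$ on the right edge, then $|\Phi(\theta)|\le R_0^{1-2\theta/\pi}R_1^{2\theta/\pi}$ for real $\theta$ in the strip.

We apply it to $\Phi(\theta)=F(z(\theta))$, with
\begin{equation}
z(\theta)=\frac{\sin\theta-\epsilon}{\sin\theta+\epsilon}.
\tag{35}
\end{equation}
For $\theta=a+{\rm i}b$ in the strip, ${\rm Re}\sin\theta=\sin a\cosh b\ge0$. Thus $z(\theta)$ is analytic there and $|z(\theta)|\le1$, so that $|\Phi|\le R_0$ on the whole strip. On the right edge, $\sin\theta=\cosh b\ge1$, so that $z(\theta)\in[z_0,1]$ and $|\Phi|\le R_1$. Finally, at $\theta=\arcsin\epsilon$ we have $z(\theta)=0$ and $2\theta/\pi=1/\kappa$. This proves ineq. (34).

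\subsection{The inequalities for fixed magnitudes}

Suppose that $f_1$ and $f_2$ have charges $B$ and $C$. For each value of $\eta=\{\eta_A^{(1)},\eta_A^{(2)}\}$, the function
\[
h(\tau,\eta)=f_1(\{\tau_A\eta_A^{(1)}\})\,f_2(\{\tau_A\eta_A^{(2)}\})
\]
has charge $B\triangle C$. Since $F(z)=Eh$ for $z\in[z_0,1]$, ineq. (11) bounds $R_1$.

First take $f_1={\rm sgn}\langle S_B\rangle_{K^{(1)},\tau}$ and $f_2={\rm sgn}\langle S_C\rangle_{K^{(2)},\tau}$. Then $R_0\le1$ and $R_1\le m_K(B\triangle C)$. Equations (10) and (32) and ineq. (34) give
\begin{equation}
m_K(B\triangle C)\ge\left(m_{K^{(1)}}(B)\,m_{K^{(2)}}(C)\right)^\kappa .
\tag{36}
\end{equation}

Next take $f_1=\langle S_B\rangle_{K^{(1)},\tau}$ and $f_2=\langle S_C\rangle_{K^{(2)},\tau}$. Put $\Pi=g_{K^{(1)}}(B)g_{K^{(2)}}(C)$, which we may assume to be positive. By eq. (10), $F(0)=\Pi$ and $R_0\le\Pi^{1/2}$. Since $|f_i|\le1$,
\[
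Eh^2\le\left((E_{K^{(1)}}f_1^4)(E_{K^{(2)}}f_2^4)\right)^{1/2}\le\Pi^{1/2},
\]
so that $R_1^2\le g_K(B\triangle C)\,\Pi^{1/2}$. The square of ineq. (34) now gives
\[
\Pi^{2\kappa}\le\Pi^{\kappa-1}\,g_K(B\triangle C)\,\Pi^{1/2},
\]
that is,
\begin{equation}
g_K(B\triangle C)\ge\left(g_{K^{(1)}}(B)\,g_{K^{(2)}}(C)\right)^{\kappa+1/2}.
\tag{37}
\end{equation}
By ineq. (12), both (36) and (37) remain true when the equality in (26) is replaced by $\ge$.

\subsection{The average over the magnitudes}

By eq. (5), the distribution of $|J_A|$ at local inverse temperature $b$ has a density proportional to $\cosh(b|J_A|)$ with respect to a fixed measure. For $b'\ge b\ge0$, the ratio $\cosh(b't)/\cosh(bt)$ is nondecreasing in $t\ge0$. Hence $|J_A|$ increases stochastically with $b$, and its quantile function $Q_A(b,U)$ is nondecreasing in both $b$ and $U\in(0,1)$.

Let the $U_A$ be independent and uniform on $(0,1)$, and set
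\begin{equation}
K_A=\beta_AQ_A(\beta_A,U_A),\qquad
K^{(i)}_A=\beta^{(i)}_AQ_A(\beta_A^{(i)},U_A).
\tag{38}
\end{equation}
Each of the three families has the correct distribution. Since $K_A^{(i)}\le\beta_A^{(i)}Q_A(\beta_A,U_A)$, condition (15) implies
\[
K_A\ge\max(K^{(1)}_A,K^{(2)}_A)+\epsilon\min(K^{(1)}_A,K^{(2)}_A).
\]
Thus ineqs. (36) and (37) hold for every $\{U_A\}$.

By ineq. (12), $m_{K^{(1)}}(B)$ and $m_{K^{(2)}}(C)$ are nondecreasing in each $U_A$. The Harris inequality$^{16)}$ states that two bounded nondecreasing functions of independent real variables have nonnegative covariance. Let $E_U$ denote the average over $\{U_A\}$. Using ineq. (36), the Jensen inequality for $\kappa\ge1$, and the Harris inequality in turn, we obtain
\begin{equation}
\begin{split}
M_\beta(B\triangle C)&\ge E_U\left\{\left(m_{K^{(1)}}(B)\,m_{K^{(2)}}(C)\right)^\kappa\right\}\\
&\ge\left\{E_U\left(m_{K^{(1)}}(B)\,m_{K^{(2)}}(C)\right)\right\}^\kappa
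\ge\left(M_{\beta^{(1)}}(B)M_{\beta^{(2)}}(C)\right)^\kappa .
\end{split}
\tag{39}
\end{equation}
This is ineq. (17). The same three steps, applied to ineq. (37), give ineq. (18). Theorem 2 is proved.

\section{Summary and discussion}

The two forms of the second Griffiths inequality behave differently on the Nishimori line. Monotonicity holds exactly, whereas the product form fails (Theorem 1). The latter is recovered, with a universal exponent, after an arbitrarily small cooling (Theorem 2).

Theorem 2 does not follow from the gauge identities and monotonicity alone. To see this, take two spins, choose one of them by a fair coin, and apply a $\pm J$ field to that spin only. This system has both properties. Yet $[\langle S_1\rangle]=[\langle S_2\rangle]=\frac12\tanh^2(\beta J)$, while $[\langle S_1S_2\rangle]=0$ at all temperatures. The independence of the interactions is therefore essential.

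We now derive some physical consequences. From here on, all bonds have the same inverse temperature $\beta>0$, and eq. (5) is assumed to be defined for every $\beta$. By Ref. 6, $G_\beta$ is nondecreasing in $\beta$ and has a thermodynamic limit under free boundary conditions. Our inequalities pass to this limit, which we use for infinite lattices.

For every $n$ and every $\beta'>\beta$, there is a finite $\lambda$, depending only on $n$ and $\beta'/\beta$, such that
\begin{equation}
G_{\beta'}(B_1\triangle\cdots\triangle B_n)\ge\Big(\prod_{i=1}^nG_\beta(B_i)\Big)^{\lambda}.
\tag{40}
\end{equation}
Indeed, by adding empty sets we may assume $n=2^j$. We choose $\epsilon\in(0,1]$ with $(1+\epsilon)^j\le\beta'/\beta$, and combine the sets in pairs $j$ times by ineq. (3). This gives $\lambda=(\kappa+1/2)^j$.

The first consequence concerns transition points. Take a sequence of systems and a sequence of scales $L_n\ge1$. For a sequence of sets $B=\{B_n\}$, define
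\begin{equation}
\beta_{\rm c}(B)=\inf\Big\{\beta>0:\ \limsup_{n\to\infty}\frac{-\log G_\beta(B_n)}{L_n}<\infty\Big\},
\tag{41}
\end{equation}
with $\inf\emptyset=\infty$. For $L_n=1$, this is the onset of long-range order. Applying ineq. (3) at any $\beta>\max(\beta_{\rm c}(B),\beta_{\rm c}(C))$ and letting $\epsilon\to0$, we obtain the ultrametric inequality
\begin{equation}
\beta_{\rm c}(B\triangle C)\le\max\left(\beta_{\rm c}(B),\beta_{\rm c}(C)\right).
\tag{42}
\end{equation}
This is exactly the relation which holds for ferromagnets. Each of $B$, $C$ and $B\triangle C$ is the symmetric difference of the other two, so the two largest of their transition points coincide. More generally, the $2^k-1$ products of $k$ observables have at most $k$ distinct transition points. The reason is that the products with $\beta_{\rm c}\le b$, together with the empty product, form a subspace of $({\bf Z}/2{\bf Z})^k$, whose dimension increases at each transition point.

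As an example, consider the random plaquette gauge model on ${\bf Z}^d$. The spins lie on the edges, and the bonds are the plaquettes, with identically distributed interactions which are not identically zero. For positive integers $a$ and $b$, let $B_n$ be the boundary of an $an\times bn$ rectangle in a coordinate plane. With $L_n=n$, eq. (41) defines the onset $\beta_{\rm c}(a,b)$ of the perimeter law for these Wilson loops. We have
\begin{equation}
\beta_{\rm c}(a,b)=\beta_{\rm c}(1,1),
\tag{43}
\end{equation}
so that this transition does not depend on the aspect ratio. Since the rectangle is tiled by $ab$ squares of side $n$, ineq. (40) gives $\beta_{\rm c}(a,b)\le\beta_{\rm c}(1,1)$. Conversely, put $l=\lfloor n/(ab)\rfloor$. A square of side $n$ is tiled by $ab$ rectangles of size $al\times bl$ and a remainder of at most $2abn$ plaquettes. By ineq. (13), the boundary of the remainder has correlation at least $[\tanh^2(\beta J_A)]^{2abn}$. Inequality (40) with $ab+1$ factors then gives the reverse inequality.

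The second consequence concerns the nearest-neighbor model on ${\bf Z}^d$ with identically distributed interactions. Let $x$ be a site, $r=\max_i|x_i|$, and $e$ the first unit vector. By symmetry we may assume $x_1=r$. The reflection in the plane through $x$ perpendicular to $e$ exchanges $0$ and $2re$, so ineq. (3) gives
\begin{equation}
[\langle S_0S_x\rangle]_\beta\le[\langle S_0S_{2re}\rangle]_{(1+\epsilon)\beta}^{\,1/(2\kappa+1)} .
\tag{44}
\end{equation}
Hence exponential decay along one axis implies exponential decay in all directions at every higher temperature on the Nishimori line.

The third consequence is that long-range order in the mean implies uniform long-range order after cooling. Consider identically distributed pair interactions on the edges of any finite connected vertex-transitive graph. Suppose that, for some $\delta>0$,
\begin{equation}
\frac1{|V|^2}\sum_{i,j}[\langle S_iS_j\rangle]_\beta\ge\delta,\qquad
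[\tanh^2(\beta J_A)]_\beta\ge\delta .
\tag{45}
\end{equation}
Then, for each $\beta'>\beta$,
\begin{equation}
\min_{i,j}\,[\langle S_iS_j\rangle]_{\beta'}\ge c(\delta,\beta'/\beta)>0,
\tag{46}
\end{equation}
with a constant which does not depend on the graph.

To prove this, we adapt an argument for percolation attributed to Schramm.$^{17)}$ Call $i$ and $j$ linked if $[\langle S_iS_j\rangle]_\beta\ge\delta/2$. By transitivity and ineq. (45), each site is linked to at least $\delta|V|/2$ sites, including itself. Neighboring sites are linked by ineq. (13), so any two sites are joined by a chain of links. In a shortest chain $i_0,\dots,i_n$, the sets of sites linked to $i_0,i_3,i_6,\dots$ are disjoint. Hence $n<6/\delta$, and ineq. (40) gives ineq. (46).

Two questions remain open. Theorem 1 shows that, for small $\epsilon$, an exponent larger than one is necessary in ineq. (3). We do not know whether the exponent must diverge as $\epsilon\to0$, or whether some fixed exponent works without any cooling. Also, the counterexample uses $\pm J$ bond randomness at low temperature, and we have not decided whether ineq. (2) itself holds for Gaussian bond randomness.

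\appendix
\section{Derivation of eqs. (9)--(13)}

Let $f$ have charge $B$. By eq. (7) and the change of variables $\tau_A\to\tau_A\sigma_A$,
\begin{equation}
E_Kf=\overline{f\prod_A(1+\tau_A\tanh K_A)}
=\overline{f\,\sigma_B\prod_A(1+\tau_A\sigma_A\tanh K_A)}
\tag{A.1}
\end{equation}
for every $\sigma$. The uniform average over $\sigma$ gives the first equality in eq. (9). The second follows by applying the first to $\langle S_B\rangle_{K,\tau}f$, whose charge is the empty set.

The choices $f=\langle S_B\rangle_{K,\tau}$ and $f={\rm sgn}\langle S_B\rangle_{K,\tau}$ give eq. (10). Using eq. (9) for each value of $\eta$, we have
\begin{equation}
Eh=E\left(\langle S_B\rangle_{K,\tau}\,h\right).
\tag{A.2}
\end{equation}
The first bound in (11) is then immediate, and the second follows from the Schwarz inequality and eq. (10).

For ineq. (12), let the $\eta_A$ be independent signs with mean $\tanh K'_A/\tanh K_A$, where we put $\eta_A=1$ if $K_A=0$. Then $\tau'=\{\tau_A\eta_A\}$ has the distribution belonging to $E_{K'}$. Inequality (11) with $h=\langle S_B\rangle_{K',\tau'}$ gives $g_{K'}(B)^2\le g_K(B)g_{K'}(B)$. With $h={\rm sgn}\langle S_B\rangle_{K',\tau'}$, it gives $m_{K'}(B)\le m_K(B)$.

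Finally, $h=\prod_i\tau_{A_i}$ has charge $A_1\triangle\cdots\triangle A_n$, so that ineq. (11) gives
\[
g_K(A_1\triangle\cdots\triangle A_n)\ge\prod_i\tanh^2K_{A_i}.
\]
Its average over the independent magnitudes is ineq. (13).

\section{Derivation of eq. (24)}

Since $W$ is symmetric in $x$ and $y$, eq. (21) gives $X-2Y=\overline{N/W}$, where
\begin{equation}
\begin{split}
N&=W+(1-xy)^2-(1+ux)^2-(1+uy)^2\\
&=v^2-2u^2v-(2-u)xy-u(x+y).
\end{split}
\tag{B.1}
\end{equation}
For the two cases with $x=-y$, we have
\begin{equation}
\frac NW=\frac{v(v+2-u-2u^2)}{1-uv}.
\tag{B.2}
\end{equation}
For $x=y=\pm\sqrt v$, we have $W=1+uv\pm2u\sqrt v$, and the mean of the two values of $N/W$ is
\begin{equation}
\frac{v\left\{(1+uv)(v-2+u-2u^2)+4u^2\right\}}{\Delta}.
\tag{B.3}
\end{equation}
We add (B.2) and (B.3) over the common denominator $(1-uv)\Delta$. In the numerator, the terms of order $v$ and $v^4$ cancel, leaving
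\begin{equation}
2v^2\left\{1+2u-5u^2-2u^3+4u^4+uv(1-u^2)\right\}
=2v^2(1-u^2)(1+2u-4u^2+uv).
\tag{B.4}
\end{equation}
Since $\overline{N/W}$ is half of this sum, eq. (24) follows.

\end{document}
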